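# How fast can the resolvent parameter vanish in a self-adaptive algorithm for split generalized mixed equilibrium problems?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jolaoso, Oyewole, Okeke and Mewomo analyse their viscosity algorithm with resolvent parameters $r_n$ bounded away from zero, but test it with $r_n\to0$. We determine how fast $r_n$ may vanish relative to the viscosity weights $\alpha_n$. We consider finite-dimensional problems with a surjective operator $A$, a continuous monotone target mapping and a Slater-type condition. We assume that $\alpha_n/r_n$ has bounded variation and that $\alpha_n/r_n^2$ has a limit in $[0,\infty]$. With a constant stepsize, all these problems are solved exactly when $\alpha_n=o(r_n)$. With the usual self-adaptive stepsize the condition is the same if $\operatorname{rank}A\le3$ or $AA^*$ is a multiple of the identity. For every other $A$, the exact condition is $\alpha_n=o(r_n^2)$. The loss is caused by integer relations of odd order among the rotation frequencies of the problem. A running minimum of the stepsizes removes it without using $\|A\|$.

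**Keywords:** split equilibrium problem, self-adaptive stepsize, vanishing resolvent parameter, viscosity approximation, resonance, lower bound

**MSC:** 65K15, 47J25, 47H05, 90C33

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be linear, bounded and nonzero. For a bifunction $\Theta$, a mapping $h$ and a convex function $\phi$ on $C$, write $GMEP(\Theta,h,\phi)$ for the set of $x\in C$ with
$$\Theta(x,y)+\langle hx,y-x\rangle+\phi(y)-\phi(x)\ge0\qquad\forall y\in C.$$
Given such data on both $C$ and $Q$, and a nonspreading mapping $S:C\to C$ with fixed point set $F(S)$, one looks for a point of
$$\Gamma=\{x\in GMEP(\Theta_1,h_1,\phi)\cap F(S):\ Ax\in GMEP(\Theta_2,h_2,\varphi)\}.$$

Jolaoso et al. [1] proposed a viscosity algorithm for this problem, with weights $\alpha_n$. It treats the condition in $H_2$ through the step
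$$x_n\mapsto x_n-\gamma_nA^*e_n,\qquad e_n=(I-T^{\Theta_2}_{r_n})Ax_n,$$
where $T_r^{\Theta_2}$ is a resolvent and $0<\gamma_n<2\|e_n\|^2/\|A^*e_n\|^2$. The usual choice in this interval is the self-adaptive stepsize of López et al. [2],
$$\gamma_n=\rho\,\|e_n\|^2/\|A^*e_n\|^2,\qquad 0<\rho<2,\tag{1}$$
which does not involve $\|A\|$.

The convergence theorem of [1] assumes $\liminf r_n>0$, whereas its numerical experiment uses $r_n=2/(n+1)$. The authors also report that, in this experiment, the position of $\gamma_n$ in its interval hardly mattered. We therefore ask how fast $r_n$ may tend to zero, and whether the answer depends on the choice of $\gamma_n$.

The closest work known to us is the preprint [3], which obtains thresholds of the form $\alpha_n/r_n^m\to0$ for viscosity iterations. In its split scheme the vanishing parameter belongs to a resolvent in $H_1$ and does not enter the step involving $A$. In continuous time, Cominetti, Peypouquet and Sorin [4] studied $-\dot x\in Gx+\varepsilon(t)x$ for a maximal monotone $G$ with a zero. They proved strong convergence when $\varepsilon(t)\to0$, $\int\varepsilon=\infty$ and $\varepsilon$ has bounded variation, and gave a counterexample without bounded variation.

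We show that (1) can create a harmful oscillation by itself, even when all preset parameters are monotone. For the regular problems of Definition 3.6, and under the parameter assumptions of Corollary 3.12, the exact conditions for convergence on all problems with a given $A$ are as follows.

| Stepsize | Operator $A$ | Condition |
|---|---|---|
| constant in $(0,2/\Vert A\Vert^2)$, or running minimum of (1) | any surjective $A$ | $\alpha_n=o(r_n)$ |
| self-adaptive (1) | rank at most $3$, or $AA^*$ scalar | $\alpha_n=o(r_n)$ |
| self-adaptive (1) | every other surjective $A$ | $\alpha_n=o(r_n^2)$ |

The main result is the lower bound in the last row, which is attained on linear problems. The sufficiency of $\alpha_n=o(r_n^2)$ is an adaptation of the residual argument in [3]. We also use two classical tools, averaging [5] and occupation measures of small-step algorithms [6]. The rigidity argument in Lemma 3.7 parallels the description of limit sets of contraction semigroups in [7].

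## 2 Preliminaries

As in [1], the bifunctions satisfy the usual conditions [1, Assumption 2.3], the mappings $h_1,h_2$ are inverse strongly monotone, and $\phi,\varphi$ are proper, convex and lower semicontinuous. We always assume $\Gamma\ne\emptyset$. The resolvent $T_r^\Theta x$ is the unique $z\in C$ with
$$\Theta(z,y)+\langle hz,y-z\rangle+\phi(y)-\phi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C.$$
It is firmly nonexpansive, with fixed point set $GMEP(\Theta,h,\phi)$. The mapping $S$ is quasi-nonexpansive, and $I-S$ is demiclosed at $0$; see [1, Sections 1 and 2]. In particular, $\Gamma$ is closed and convex.

**Lemma 2.1.** *If $0<r\le1$, then $\|x-T_1^\Theta x\|\le\|x-T_r^\Theta x\|/r$.*

*Proof.* Put $a=x-T_r^\Theta x$ and $b=x-T_1^\Theta x$. Adding the defining inequalities and using monotonicity gives $\langle a/r-b,b-a\rangle\ge0$. Hence $(\|a\|-\|b\|)(\|a\|/r-\|b\|)\le0$. $\square$

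**Lemma 2.2.** [8] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$ and $\sum|c_n|<\infty$. Then $a_n\to0$.*

A skew-symmetric operator $M$ on a Euclidean space splits that space orthogonally into $\ker M$ and planes $E_1,\dots,E_l$. We identify $E_j$ with $\mathbb C$ so that $M$ acts on it as $i\omega_j$, where $\omega_j>0$. The $\omega_j$ are the *frequencies* of $M$. Let $\mathbb T$ be the closure of $\{e^{tM}:t\in\mathbb R\}$, with Haar probability measure $dR$. Each $R\in\mathbb T$ fixes $\ker M$ pointwise and multiplies $E_j$ by a unimodular number $\chi_j(R)$.

**Lemma 2.3** (Kronecker–Weyl). *The tuples $(\chi_j(R))$, $R\in\mathbb T$, are exactly the unimodular tuples with $\prod\chi_j^{k_j}=1$ for every integer relation $\sum k_j\omega_j=0$. For each polynomial $\Pi$,*
$$\frac1T\int_0^T\Pi(e^{tM}x)\,dt\to\int_{\mathbb T}\Pi(Rx)\,dR\qquad(T\to\infty),$$
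*uniformly for bounded $x$.*

A family of positive numbers has an *odd resonance* if it satisfies an integer relation $\sum k_j\omega_j=0$ with $\sum k_j$ odd. Thus $\{1,2\}$ has one, while $\{1,3\}$ and $\{1,\sqrt2\}$ do not. If the frequencies of $M$ have no odd resonance, Lemma 2.3 provides an $R\in\mathbb T$ that equals $-I$ on the range of $M$.

## 3 Main results

Fix $\rho\in(0,2)$ and a contraction $f:H_1\to H_1$ with constant $\kappa<1$. Let $x^\dagger$ be the unique fixed point of $P_\Gamma f$, and put $\tau(e)=\rho\|e\|^2/\|A^*e\|^2$.

**Algorithm 3.1.** Starting from $x_1\in H_1$, and with $d_0=-g_1$, compute
$$\begin{cases}u_n=T^{\Theta_2}_{r_n}Ax_n,\quad e_n=Ax_n-u_n,\quad g_n=\gamma_nA^*e_n,\\ d_n=-g_n+\beta_nd_{n-1},\quad y_n=x_n+d_n,\\ z_n=T^{\Theta_1}_{r_n}y_n,\quad v_n=(1-w_n)z_n+w_nSz_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)v_n.\end{cases}$$
Given $\gamma_0>0$, the stepsize follows one of the rules
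$$\text{(SA)}\quad\gamma_n=\tau(e_n),\qquad\qquad\text{(RM)}\quad\gamma_n=\min\{\gamma_{n-1},\tau(e_n)\}.$$
If $e_n=0$, we keep $\gamma_n=\gamma_{n-1}$.

**Remark 3.2.** This is the scheme of [1, Corollary 3.10], with $d_n=\lambda m_{n+1}$ in the notation used there. We omit the factor $I-r_nh_1$ printed in the formula for $z_n$, because the resolvent already contains $h_1$. All our counterexamples have $h_1=0$, so they apply to the printed formula too. Running minima are familiar from variational inequalities [9]. For $\gamma_0\le\rho/\|A\|^2$, rule (RM) is a constant stepsize.

The following conditions are in force from now on.

**Assumption 3.3.**

- (P1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- (P2) $\beta_n\in[0,1]$, $\sum\beta_n<\infty$ and $0<\inf w_n\le\sup w_n<1$.
- (P3) $r_n>0$, $r_n\to0$, and $\varepsilon_n=\alpha_n/r_n$ satisfies $\sum|\varepsilon_{n+1}-\varepsilon_n|<\infty$.

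We write $\varepsilon=\lim\varepsilon_n$. The letters $c$ and $L$ denote positive constants independent of $n$.

**Lemma 3.4.** *Under either rule, the vectors in Algorithm 3.1 are well defined and bounded. For $p\in\Gamma$,*
$$\|y_n-p\|^2\le\|x_n-p\|^2-c\big(\|e_n\|^2+\|g_n\|^2+\langle e_n,u_n-Ap\rangle\big)+L\beta_n,\tag{2}$$
$$\|z_n-p\|^2\le\|y_n-p\|^2-\|y_n-z_n\|^2,\qquad\|v_n-p\|^2\le\|z_n-p\|^2-c\|z_n-Sz_n\|^2,\tag{3}$$
$$\|x_{n+1}-p\|^2\le\|v_n-p\|^2+L\alpha_n,\tag{4}$$
*and the inner product in (2) is nonnegative. Put $a_n=\|x_n-x^\dagger\|^2$, $b_n=2\langle f(x^\dagger)-x^\dagger,x_{n+1}-x^\dagger\rangle$ and*
$$\Delta_n=\|e_n\|^2+\|g_n\|^2+\|y_n-z_n\|^2+\|z_n-Sz_n\|^2.$$
*Then*
$$a_{n+1}\le(1-(1-\kappa)\alpha_n)a_n+\alpha_nb_n-c\Delta_n+L\beta_n.\tag{5}$$

*Proof.* Firm nonexpansiveness gives $\langle e_n,u_n-Ap\rangle\ge0$, and
$$\langle A^*e_n,x_n-p\rangle=\|e_n\|^2+\langle e_n,u_n-Ap\rangle.$$
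So $A^*e_n\ne0$ whenever $e_n\neq0$. Both rules give $\gamma_n\ge\min\{\gamma_0,\rho/\|A\|^2\}$ and $\|g_n\|^2\le\rho\gamma_n\|e_n\|^2$. Therefore
$$\|x_n-g_n-p\|^2\le\|x_n-p\|^2-(2-\rho)\gamma_n\|e_n\|^2-2\gamma_n\langle e_n,u_n-Ap\rangle.\tag{6}$$
In particular, $\|g_n\|\le2\|x_n-p\|$. The inequalities (3) follow from the firm nonexpansiveness of the resolvent and the quasi-nonexpansiveness of $S$.

Let $N_n=\max\{\|f(p)-p\|/(1-\kappa),\|x_1-p\|,\dots,\|x_n-p\|\}$. Since $\beta_n\to0$, the bound $\|d_n\|\le2N_n+\beta_n\|d_{n-1}\|$ yields $\|d_n\|\le LN_n$. Then (3) and (6) give $N_{n+1}\le(1+L\beta_n)N_n$, which proves boundedness. Now (2) follows from (6), and (4) is immediate. Finally,
$$a_{n+1}\le\alpha_n\kappa^2a_n+(1-\alpha_n)\|v_n-x^\dagger\|^2+\alpha_nb_n.$$
Inserting (2) and (3) gives (5). $\square$

**Proposition 3.5.** *If $\alpha_n=o(r_n^2)$, then $x_n\to x^\dagger$ under either rule.*

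*Proof.* By (5) and Lemma 2.2, it suffices to show that $\limsup(b_n-c\Delta_n/\alpha_n)\le0$. Suppose that this quantity exceeds a positive number along a subsequence. Along it, $\Delta_n=O(\alpha_n)=o(r_n^2)$. By Lemma 2.1, the vectors $(I-T_1^{\Theta_2})Ax_n$, $(I-T_1^{\Theta_1})y_n$ and $(I-S)z_n$ tend to zero. So do the mutual distances of $x_n,y_n,z_n,x_{n+1}$. By demiclosedness, all their weak cluster points lie in $\Gamma$. Hence $\limsup b_n\le0$ along the subsequence, a contradiction. $\square$

**Definition 3.6.** The problem is *regular* if:

- (R1) $H_1$ and $H_2$ are finite-dimensional and $A$ is surjective.
- (R2) $T_r^{\Theta_2}=(I+r(B+N_Q))^{-1}$, where $B:H_2\to H_2$ is continuous and monotone and $N_Q$ is the normal cone.
- (R3) $\Gamma$ meets the interior of $K=GMEP(\Theta_1,h_1,\phi)\cap F(S)\cap A^{-1}(Q)$.

Put $G=A^*BA$. A number $\omega>0$ is a *frequency at* $p\in\Gamma$ if there are orthonormal vectors $v,v'$ such that $G(p+tv+t'v')=\omega(tv'-t'v)$ for all small $t,t'$.

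For instance, (R2) holds with $B=B_0+h_2+\nabla\varphi$ if $\Theta_2(y,y')=\langle B_0y,y'-y\rangle$ and the three summands are continuous and monotone on $H_2$. If $G$ is differentiable and $\omega$ is a frequency at $p$, then $i\omega$ is an eigenvalue of $G'(p)$.

For a regular problem, define the positive definite form $q(v)=\|(AA^*)^{-1}Av\|^2$ on the range of $A^*$. Under (SA), set
$$\gamma(x)=\tau(BAx)=\rho\,q(Gx)/\|Gx\|^2\quad\text{if }Gx\ne0,\tag{7}$$
and $\gamma(x)=1$ otherwise. Under (RM), let $\gamma(x)$ be the constant $\lim\gamma_n$. In both cases $\gamma$ lies between two positive constants and $\gamma G$ is continuous. The mapping $e\mapsto\tau(e)A^*e$, extended by $0$ at $0$, is Lipschitz, since it is homogeneous of degree one and smooth away from $0$.

**Lemma 3.7.** *Let the problem be regular and let $\varepsilon=0$. Assume one of the following:*

- (a) *the rule is* (RM)*;*
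- (b) *the rule is* (SA)*, and at no point of $\Gamma$ do the frequencies have an odd resonance;*
- (c) *the rule is* (SA)*, and $\operatorname{rank}A\le3$.*

*Let $I_k$ be finite intervals of integers with $\min I_k\to\infty$, such that $\ell_k=\sum_{n\in I_k}\alpha_n$ is bounded away from zero. Write $\operatorname{Av}_k(t_n)=\ell_k^{-1}\sum_{n\in I_k}\alpha_nt_n$. Then $\operatorname{Av}_k\|x_{n+1}-x_n\|\to0$, and every cluster point of $\operatorname{Av}_k(x_n)$ lies in $\Gamma$.*

*Proof.* **Step 1: the constraints are negligible on average.** Choose $p\in\Gamma$ and $\eta>0$ such that the closed $\eta$-balls about $p$ and $Ap$ lie in $K$ and $Q$, respectively. Then $BAp=0$. Write $e_n=r_nBu_n+e_n'$ with $e_n'\in N_Q(u_n)$. Monotonicity gives
$$\langle e_n,u_n-Ap\rangle\ge\eta\|e_n'\|.$$
If a point $y'$ is no farther than $y$ from every point of the ball about $p$, expanding squares gives $2\eta\|y-y'\|\le\|y-p\|^2-\|y'-p\|^2$. This applies to the pairs $(y_n,z_n)$ and $(z_n,v_n)$. With (2) and (4), it follows that
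$$\delta_n:=\|e_n'\|+\|y_n-z_n\|+\|z_n-v_n\|\le L\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big)+O(\alpha_n+\beta_n).$$
For a bounded real sequence $(t_n)$, summation by parts, (P3) and $\varepsilon=0$ give
$$\sum_{n\in I_k}\varepsilon_n(t_{n+1}-t_n)\to0.\tag{8}$$
Consequently,
$$\operatorname{Av}_k(\delta_n/r_n)=\ell_k^{-1}\sum_{n\in I_k}\varepsilon_n\delta_n\to0.\tag{9}$$

Next, $e_n=r_nBAx_n+o(r_n)+O(\delta_n)$. For indices with $\|e_n'\|\le r_n$, this follows from $\|Ax_n-u_n\|=O(r_n)$ and the uniform continuity of $B$ on bounded sets. For the other indices it follows from boundedness. Hence
$$x_{n+1}-x_n=-r_n\gamma(x_n)Gx_n+o(r_n)+O(\delta_n+\beta_n).\tag{10}$$
Together with (9), this proves the first assertion.

**Step 2: a limit measure.** Passing to a subsequence, assume that the probability measures giving mass $\alpha_n/\ell_k$ to $x_n$, $n\in I_k$, converge weakly to $\mu$. Let $\Sigma$ be the compact support of $\mu$ and $\bar x$ its barycentre. We must show that $\bar x\in\Gamma$.

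By (9) and Markov's inequality, each $x\in\Sigma$ is the limit of a subsequence of $(x_n)$ along which $\delta_n/r_n\to0$. Along it, $u_n\to Ax$ and $y_n,z_n\to x$. Lemma 2.1 and demiclosedness give $x\in K$. Thus $\operatorname{conv}\Sigma\subset K$, and it remains to prove that $G\bar x=0$.

Let $\nu$ be the probability measure proportional to $\gamma\mu$. Its support is also $\Sigma$. For smooth $\psi$, apply (8) to $t_n=\psi(x_n)$ and use (9) and (10). This gives
$$\int\langle\nabla\psi,G\rangle\,d\nu=0.\tag{11}$$

**Step 3: $G$ generates a rotation of $\Sigma$.** Linear and quadratic choices of $\psi$ give $\int G\,d\nu=0$ and $\int\langle x,Gx\rangle\,d\nu=0$. Hence the nonnegative continuous function $\langle Gx-Gy,x-y\rangle$ has integral zero against $\nu\otimes\nu$. It therefore vanishes on $\Sigma\times\Sigma$.

For a convex combination $x=\sum\lambda_ip_i$ of points of $\Sigma$, and any $y\in H_1$, it follows that
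$$\Big\langle Gy-\sum\lambda_iGp_i,\ y-x\Big\rangle=\sum\lambda_i\langle Gy-Gp_i,y-p_i\rangle\ge0.$$
Letting $y$ approach $x$ from every direction yields $Gx=\sum\lambda_iGp_i$. So $G$ is affine on $\operatorname{conv}\Sigma$.

The barycentre $\hat x$ of $\nu$ lies in the relative interior of $\operatorname{conv}\Sigma$, and $G\hat x=\int G\,d\nu=0$. Thus $\hat x\in\Gamma$. In case (a) we have $\mu=\nu$, and the proof is complete.

In the other cases, move the origin to $\hat x$ and let $E=\operatorname{span}\Sigma$. On $\operatorname{conv}\Sigma$, the mapping $G$ agrees with a linear map $M:E\to H_1$. For $a\perp E$, the choice $\psi(x)=\langle a,x\rangle\langle M^*a,x\rangle$ in (11) gives $\int\langle a,Mx\rangle^2d\nu=0$. Thus $ME\subset E$. The form $\langle Mx,x\rangle$ is nonnegative on $E$ and vanishes on the spanning set $\Sigma$, so $M$ is skew-symmetric. Extend $M$ by zero on $E^\perp$. Applying (11) to $\psi\circ e^{tM}$ shows that $\int\psi(e^{tM}x)\,d\nu$ does not depend on $t$. So $\nu$ is $\mathbb T$-invariant.

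**Step 4: symmetry.** The frequencies of $M$ are frequencies at $\hat x$. In case (c) there is at most one, since the range of $M$ lies in that of $A^*$. So in both (b) and (c) there is $R\in\mathbb T$ with $MR=-M$. By (7), $\gamma(Rx)=\gamma(x)$ on $\Sigma$. Hence $\mu$, like $\nu$, is $R$-invariant, and $R\bar x=\bar x$. This gives $M\bar x=-M\bar x$, that is, $G\bar x=0$. $\square$

**Theorem 3.8.** *Let the problem be regular, and let Assumption 3.3 hold with $\alpha_n=o(r_n)$. In each of the cases* (a), (b), (c) *of Lemma 3.7, $x_n\to x^\dagger$.*

*Proof.* Fix $\eta>0$. Divide a tail of $\mathbb N$ into consecutive intervals $I_k=[m_k,m_{k+1})$ with $\eta\le\ell_k\le2\eta$. Lemma 3.7 and $x^\dagger=P_\Gamma f(x^\dagger)$ give $\limsup\operatorname{Av}_k(b_n)\le0$.

By (2)–(4), $a_{n+1}\le a_n+L(\alpha_n+\beta_n)$, with $L$ independent of $\eta$. So $a_n\ge a_{m_{k+1}}-2L\eta-o(1)$ for $n\in I_k$. Summing (5) over $I_k$ gives
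$$\big(1+(1-\kappa)\ell_k\big)a_{m_{k+1}}\le a_{m_k}+(1-\kappa)\ell_k\big(2L\eta+o(1)\big).$$
Therefore $\limsup a_{m_k}\le2L\eta$ and $\limsup a_n\le4L\eta$. Let $\eta\to0$. $\square$

We turn to the lower bound. Assume (R1), and let $M$ be skew-symmetric on $H_1$ with range in that of $A^*$. Put $A^+=A^*(AA^*)^{-1}$. For $s>0$, let $\mathcal L(A,M,s)$ be the problem with
$$C=H_1,\quad Q=H_2,\quad S=I,\quad\Theta_2(y,y')=\langle By,y'-y\rangle,\quad B=s(A^+)^*MA^+,$$
and with $\Theta_1,h_1,h_2,\phi,\varphi$ all zero. It is regular, with $G=sM$ and $\Gamma=\ker M$. The function $\gamma$ in (7) does not depend on $s$.

Under (SA) the iterates follow the rotation at a speed proportional to $\gamma$, so they linger where $\gamma$ is small. Accordingly, for $x\notin\ker M$ define
$$\bar f(x)=\int_{\mathbb T}\frac{R^{-1}f(Rx)}{\gamma(Rx)}\,dR\ \Big/\int_{\mathbb T}\frac{dR}{\gamma(Rx)}.\tag{12}$$
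We say that the algorithm *fails* from a starting point if $(x_n)$ does not converge and $\liminf\operatorname{dist}(x_n,\Gamma)>0$. The relevant parameter condition is
$$\sum_n\max\{0,\ r_n^2-L_0\alpha_n\}<\infty\quad\text{for some }L_0>0.\tag{13}$$
It holds if $\liminf\alpha_n/r_n^2>0$, and also if $\sum r_n^2<\infty$.

**Lemma 3.9.** *Let $f$ be a bounded contraction, and let $W:H_1\to\mathbb R$ be continuous, $\mathbb T$-invariant and somewhere negative. Suppose that $X=\{W\le0\}$ is compact and disjoint from $\ker M$, that $W$ is smooth near $X$, and that*
$$\langle\nabla W(x),\bar f(x)-x\rangle<0\quad\text{whenever }W(x)=0.\tag{14}$$

- (i) *If $\varepsilon=0$ and (13) holds, then for all small $s$, rule* (SA) *fails on $\mathcal L(A,M,s)$ from a nonempty open set of points $x_1$.*
- (ii) *If $\varepsilon>0$, then for all large $s$ it fails from a nonempty open set of starting points, provided the iteration is started at a sufficiently late index.*

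*Proof.* **Step 1: a corrector.** Put $J(x)=\langle\nabla W(x),f(x)-x\rangle$. Since $\nabla W(Rx)=R\nabla W(x)$, condition (14) says that $J/\gamma$ has negative mean on each $\mathbb T$-orbit in $\{W=0\}$. By compactness there are $\eta,c>0$ such that $\min W<-3\eta$ and $(J+3c)/\gamma$ has negative mean on each orbit in $Y=\{-3\eta\le W\le0\}$.

Choose a polynomial $\Pi$ with $\Pi\ge(J+3c)/\gamma$ on $Y$ whose means on these orbits are still negative. Set
$$\psi(x)=\int_0^T(1-t/T)\,\Pi(e^{tM}x)\,dt.$$
Integration by parts gives $\langle\nabla\psi(x),Mx\rangle=-\Pi(x)+T^{-1}\int_0^T\Pi(e^{tM}x)\,dt$. For large $T$, Lemma 2.3 therefore yields
$$J(x)+\gamma(x)\langle\nabla\psi(x),Mx\rangle\le-3c\qquad(x\in Y).\tag{15}$$

**Step 2: trapping.** Fix $D\ge1$, and suppose that $x_n\in X$ and $\|d_{n-1}\|\le D$. We have $e_n=r_nBAx_n+O(s^2r_n^2)$, and $e\mapsto\tau(e)A^*e$ is Lipschitz. Hence, for $n$ large in terms of $s$ and $D$, we get $\|d_n\|\le D$ and
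$$x_{n+1}-x_n=-sr_n\gamma(x_n)Mx_n+\alpha_n(f(x_n)-x_n)+O(s^2r_n^2+\alpha_n^2+D\beta_n).\tag{16}$$
The implied constant is independent of $s$ and $D$.

Put $\sigma_n=\varepsilon_n/s$ and $V_n=W(x_n)-\sigma_n\psi(x_n)$. Invariance gives $\langle\nabla W(x),Mx\rangle=0$. If also $x_n\in Y$ and $\sigma_n\le1$, then Taylor's formula, (15) and (16) give
$$V_{n+1}-V_n\le-3c\alpha_n+L\big(\sigma_n\alpha_n+\alpha_n^2+s^2r_n^2+D\beta_n+|\sigma_{n+1}-\sigma_n|\big),$$
with $L$ independent of $s$ and $D$.

In case (i), take $s$ with $Ls^2L_0\le c$. In case (ii), we have $r_n^2=o(\alpha_n)$, and we take $s$ large, so that $\lim\sigma_n=\varepsilon/s$ is as small as needed. In either case, for all sufficiently large $n_0$, the following hold for $n\ge n_0$ as long as $x_n\in X$ and $\|d_{n-1}\|\le D$:

- One step changes $W$ by at most $\eta$.
- $|V_j-W(x_j)|\le\eta/4$ for $j=n,n+1$.
- If $x_n\in Y$, then $V_{n+1}-V_n\le\zeta_n$, where $\zeta_n\ge0$ and $\sum_{n\ge n_0}\zeta_n\le\eta/2$.

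Suppose that $W(x_{n_0})<-3\eta$ and $\|d_{n_0-1}\|\le D$. We claim that $x_n\in X$ for all $n\ge n_0$. Otherwise, let $m>n_0$ be the first index with $W(x_m)>0$, and let $j<m$ be the last index with $W(x_j)<-3\eta$. Then $W(x_{j+1})\le-2\eta$, and $x_n\in Y$ for $j<n<m$. The three properties give $W(x_m)\le-\eta$, a contradiction.

If the trapped sequence converged to some $x\in X$, then (16) would give
$$x_{n+1}-x_n=sr_n\big(-\gamma(x)Mx+(\varepsilon/s)(f(x)-x)+o(1)\big)+O(\beta_n).$$
The limit of the bracket is nonzero throughout $X$ when $\varepsilon/s$ is small. Since $\sum r_n=\infty$, this is impossible. So the algorithm fails. This proves (ii), because a start at index $n_0$ has $\|d_{n_0-1}\|=\|g_{n_0}\|\le1$.

**Step 3: starting at $n=1$ in case (i).** Let $b=\sup\|f\|$ and $a=\frac12(1-\sup\alpha_n)>0$. At all points and all indices, $\|g_n\|\le Ls\|x_n\|$. Define $\theta_1=2Ls$ and $\theta_n=Ls+\beta_n\theta_{n-1}/a$. Since $\beta_n\to0$, we have $\sup\theta_n\le\frac12$ for small $s$. Induction then gives
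$$\|d_n\|\le\theta_n(\|x_n\|+b),\qquad\|x_{n+1}\|+b\ge a(\|x_n\|+b).\tag{17}$$

These estimates persist when $f$ and all the $g_n$ are multiplied by $t\in[0,1]$. So the continuous map $x_1\mapsto x_{n_0}$ is properly homotopic to a positive multiple of the identity. It has Brouwer degree one and is therefore onto. The set of $x_1$ with $W(x_{n_0})<-3\eta$ is thus open and nonempty. On this set, (17) bounds $\|d_{n_0-1}\|$ by a constant $D$ independent of $n_0$, and Step 2 applies. $\square$

The next lemma reduces the construction of $f$ and $W$ to the nonvanishing of finitely many Fourier coefficients.

**Lemma 3.10.** *Suppose that a unit vector $x^*\in E_1\oplus\dots\oplus E_l$ satisfies*
$$c_j:=\int_{\mathbb T}\frac{\overline{\chi_j(R)}}{q(RMx^*)}\,dR\ne0\qquad(j=1,\dots,l).\tag{18}$$
*Then there are $f$ and $W$ satisfying the hypotheses of Lemma 3.9.*

*Proof.* For a vector $u$, let $\bar u(x)$ be the average (12) of the constant mapping $u$. By (7), $\gamma(Rx^*)$ is proportional to $q(RMx^*)$. Thus $u\mapsto\bar u(x^*)$ acts on $E_j$ as a positive multiple of $c_j$, and we can choose $u$ with $\bar u(x^*)=x^*$. Since $\bar u(Rx)=R\bar u(x)$, we have $\bar u(o)=o$ at every point $o$ of the orbit $O=\mathbb Tx^*$. Let $Z=\operatorname{conv}O$, and define
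$$f(x)=2\theta u+(1-\theta)P_Zx,\qquad W(x)=\operatorname{dist}(x,O)^2-\delta^2,$$
with small $\delta,\theta>0$ to be chosen. The mapping $f$ is a bounded contraction. Since $P_Z$ commutes with $\mathbb T$,
$$\bar f(x)-x=\theta\,(2\bar u(x)-P_Zx)-(x-P_Zx).$$

The orbit $O$ is a compact smooth submanifold of the unit sphere. By the tubular neighbourhood theorem there is $b\in(0,\frac12]$ such that, for every unit normal $v$ to $O$ at $o$, the point of $O$ nearest to $o+2bv$ is $o$. All points of $O$ have the same norm, so
$$\langle o+2bv,\ y-o\rangle\le0\tag{19}$$
for $y\in O$, and hence for $y\in Z$.

Choose $\delta<b$ so small that $W$ is smooth near $X$, and that $\|2\bar u(x)-P_Zx-o\|\le b/2$ whenever $o\in O$ and $\|x-o\|\le\delta$. The set $X$ is compact and has distance at least $1-\delta$ from $\ker M$.

Let $W(x)=0$. Then $x=o+\delta v$ with $v$ a unit normal at $o$, and $\nabla W(x)=2\delta v$. Since $o\in Z$, we have $\langle x-o,x-P_Zx\rangle\ge\operatorname{dist}(x,Z)^2$. Therefore
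$$\langle v,\bar f(x)-x\rangle\le\theta\big(\langle v,o\rangle+b/2\big)-\operatorname{dist}(x,Z)^2/\delta.$$
If $\langle v,o\rangle\le-b$, the right side is negative. Otherwise $\langle o+2bv,x-o\rangle\ge b\delta$, so (19) gives $\operatorname{dist}(x,Z)\ge b\delta/2$. The right side is then at most $2\theta-b^2\delta/4$. Thus (14) holds for $\theta<b^2\delta/8$. $\square$

**Theorem 3.11.** *Let $H_1$ and $H_2$ be finite-dimensional. Let Assumption 3.3 and (13) hold, with $\alpha_n=o(r_n)$.*

- (i) *Let $A$ be surjective, with $\operatorname{rank}A\ge4$ and $AA^*$ not a multiple of the identity. Then there are a problem $\mathcal L(A,M,s)$ and a contraction $f$ for which rule* (SA) *fails from a nonempty open set of points $x_1$.*
- (ii) *Let $H_1=H_2$, and let $M$ be any skew-symmetric operator whose frequencies have an odd resonance. Then for almost every invertible $A$ there are $s$ and $f$ for which the same failure occurs on $\mathcal L(A,M,s)$.*

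*On all these problems, rule* (RM) *converges to $x^\dagger$ from every starting point.*

*Proof.* The last assertion follows from Theorem 3.8. For the others, Lemmas 3.9 and 3.10 show that it suffices to verify (18).

(i) The eigenvalues of $q$ are those of $(AA^*)^{-1}$. Choose orthonormal eigenvectors $p_1,\dots,p_4$ of $q$, with eigenvalues $q_1,\dots,q_4$ and $q_1\ne q_2$. For $0<\vartheta<\pi/2$, put
$$v=p_1\cos\vartheta+p_2\sin\vartheta,\qquad v'=-p_1\sin\vartheta+p_2\cos\vartheta.$$
Define $Mv=p_3$, $Mp_3=-v$, $Mv'=2p_4$ and $Mp_4=-2v'$, with $M=0$ on the orthogonal complement. Take a unit vector $x^*$ in the range of $M$ such that $Mx^*$ is proportional to $v+\eta v'$. Up to a positive factor, $q(e^{tM}Mx^*)$ is an even function of $t$ of the form
$$D_a(t)+2\eta b\cos t\cos2t+O(\eta^2),\qquad D_a(t)=a\cos^2t+q_3\sin^2t,$$
where $a=q(v)$ and $b=(q_2-q_1)\sin\vartheta\cos\vartheta\ne0$. The function $D_a$ has period $\pi$. Hence, up to a positive factor,
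$$c_1=-2\eta b\int_0^{2\pi}\frac{\cos^2t\cos2t}{D_a(t)^2}\,dt+O(\eta^2),\qquad c_2=\int_0^{2\pi}\frac{\cos2t}{D_a(t)}\,dt+O(\eta).$$
The second integral has the sign of $q_3-a$. The first is analytic in $a>0$ and equals $\pi/(2q_3^2)$ at $a=q_3$, so its zeros are isolated. As $\vartheta$ varies, $a$ runs through an open interval. Choose $\vartheta$ so that both integrals are nonzero, and then choose $\eta>0$ small. This gives (18).

(ii) Choose $x^*$ with a nonzero component in every $E_j$. Each $c_j$ is a real-analytic function of $A$, and each component of the set of invertible operators produces all positive definite forms $q$. So it suffices to show that $c_j$ does not vanish for all $q$.

Suppose that it does. Take $q(v)=\|v\|^2-\delta\langle a,v\rangle^2$ and expand in powers of $\delta$. This gives
$$\int_{\mathbb T}\overline{\chi_j(R)}\,\langle a,RMx^*\rangle^{2m}\,dR=0\qquad(a\in H_1,\ m\ge0).$$
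By polarization, $\chi_j$ is orthogonal to every even polynomial in $RMx^*$. Now let $\sum k_i\omega_i=0$ with $\sum k_i$ odd. By Lemma 2.3,
$$\chi_j=\chi_j\prod_i\chi_i^{k_i}\quad\text{on }\mathbb T.$$
The right side is a multiple of a monomial in the complex coordinates of $RMx^*$ and their conjugates. Its degree $1+\sum|k_i|$ is even. So $\chi_j$ is orthogonal to itself, which is absurd. $\square$

We now draw the consequences. Fix a surjective $A$ between finite-dimensional spaces. Call a rule *reliable for $A$* if $x_n\to x^\dagger$ for every regular problem with this operator, every contraction $f$ and every $x_1$.

**Corollary 3.12.** *Let Assumption 3.3 hold.*

- (i) *Rule* (RM) *is reliable for $A$ if and only if $\alpha_n=o(r_n)$. The same holds for* (SA) *if $\operatorname{rank}A\le3$ or $AA^*$ is a multiple of the identity.*
- (ii) *Let $A$ be any other surjective operator, and suppose that $\alpha_n/r_n^2$ has a limit in $[0,\infty]$. Then* (SA) *is reliable for $A$ if and only if $\alpha_n=o(r_n^2)$.*

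*Proof.* First let $\varepsilon>0$. Take $C=H_1$, $Q=H_2$, $S=I$ and $\Theta_2(y,y')=\langle y,y'-y\rangle$, with the other data zero. Let $f\equiv u$ with $Au\ne0$. If $x_n\to x^\dagger\in\ker A$, then $g_n=o(r_n)=o(\alpha_n)$, and so
$$x_{n+1}-x_n=\alpha_n(u-x^\dagger+o(1))+O(\beta_n).$$
Since $u\ne x^\dagger$ and $\sum\alpha_n=\infty$, this contradicts convergence. Thus neither rule is reliable.

Now let $\varepsilon=0$. Part (i) follows from Theorem 3.8, because (SA) is a constant stepsize when $AA^*$ is scalar. In part (ii), apply Proposition 3.5 if the limit is zero. Otherwise (13) holds, and Theorem 3.11(i) applies. $\square$

For example, let $\alpha_n=(n+1)^{-a}$ and $r_n=(n+1)^{-b}$ with $0<b\le a\le1$. The exact range is $b<a$ in case (i) and $b<a/2$ in case (ii).

**Corollary 3.13.** *Let $A$ be as in Theorem 3.11(i), and let $r_n=2/(n+1)$ as in* [1, Example 4.1]*. No weights $\alpha_n$ satisfying Assumption 3.3 make* (SA) *reliable for $A$. Rule* (RM) *is reliable with $\alpha_n=1/((n+1)\log(n+2))$.*

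*Proof.* Since $\sum r_n^2<\infty$, condition (13) holds for all weights. Theorem 3.11 covers the case $\varepsilon=0$, and the preceding proof covers $\varepsilon>0$. For the stated weights, $\varepsilon_n$ decreases to zero, so Theorem 3.8 applies. $\square$

## 4 Example

The contraction in Lemma 3.10 is nonlinear. The failure also occurs with a constant $f$, a unique solution, and $A$ arbitrarily close to the identity.

**Example 4.1.** Identify $H_1=H_2=\mathbb R^4$ with $\mathbb C^2$. For $x=(\zeta_1,\zeta_2)$, put
$$Mx=(i\zeta_1,2i\zeta_2),\qquad N(x)=\|Mx\|^2,\qquad P(x)=\operatorname{Re}(\zeta_1^2\overline{\zeta_2}).$$
Let $\Lambda=M^*M$ and $u=(\sqrt2,1/\sqrt2)$. Both $N$ and $P$ are $\mathbb T$-invariant. For small $\delta>0$, let $A$ be the symmetric positive definite matrix determined by
$$\|A^{-1}Mx\|^2=N(x)-\delta\langle\nabla P(x),u\rangle,$$
and let $f\equiv u/\delta$. Then $\Gamma=\{0\}$, and $A\to I$ as $\delta\to0$. By (7),
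$$\gamma(Rx)=\rho\big(1-\delta\langle\nabla P(x),R^{-1}u\rangle/N(x)\big).$$
Direct integration gives
$$\int_{\mathbb T}R^{-1}u\,dR=0,\qquad\int_{\mathbb T}\langle v,R^{-1}u\rangle R^{-1}u\,dR=\Lambda^{-1}v.$$
Put $W=\frac14N^2-P+\frac1{200}$, so that $\nabla W(x)=N(x)\Lambda x-\nabla P(x)$. Expanding (12) in $\delta$ yields, uniformly in $x\ne0$,
$$\bar f(x)-x=\frac{\Lambda^{-1}\nabla P(x)}{N(x)}-x+O(\delta)=-\frac{\Lambda^{-1}\nabla W(x)}{N(x)}+O(\delta).$$

A critical point of $W$ satisfies $2\overline{\zeta_1}\zeta_2=N\zeta_1$ and $\zeta_1^2=4N\zeta_2$. If it is nonzero, then $N=\frac13$ and $P=\frac1{27}$. So the critical values are $\frac1{200}$ and the negative minimum $\frac1{200}-\frac1{108}$. Hence $\{W\le0\}$ is compact and excludes the origin, and $\nabla W\ne0$ on $\{W=0\}$. Thus (14) holds for all small $\delta$.

By Lemma 3.9, under the parameter assumptions of Theorem 3.11, rule (SA) fails on $\mathcal L(A,M,s)$ for small $s$, from a nonempty open set of starting points. Rule (RM) converges to $0$ from every starting point.

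**Remark 4.2.** The experiment in [1] has $\alpha_n=1/(n+1)$ and $r_n=2/(n+1)$, so $\varepsilon=\frac12$. It also has $f(x^\dagger)=x^\dagger$. In that situation $b_n=0$, and (5) gives convergence whatever the $r_n$ are. Such an experiment cannot detect the thresholds above.

On Example 4.1, the same parameters separate the two rules. For large $s$ and a late starting index, (SA) produces nonconvergent sequences by Lemma 3.9(ii). Under (RM), with $\gamma=\lim\gamma_n$,
$$x_{n+1}-x_n=-\alpha_n\big(x_n-u/\delta+2s\gamma Mx_n+o(1)\big)+O(\beta_n).$$
Apply Lemma 2.2 to the squared distance from $(I+2s\gamma M)^{-1}u/\delta$. It shows that the iterates converge to this point, which is a regularized solution outside $\Gamma$.
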